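\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Res}{\operatorname{Res}}

\title{Division, Many-Valued Logic, and the Cost of Integer Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Every McNaughton function is expressed by a {\L}ukasiewicz term and realized by a ReLU network with integer weights, so division is never needed to describe it. We show that division can nevertheless yield exponential savings. We construct McNaughton functions $f$ in $n$ variables such that $2f$ has a {\L}ukasiewicz term of polynomial length, while every {\L}ukasiewicz term for $f$ has length $2^{\Omega(n/\log n)}$. The function $f$ is realized by a ReLU network of polynomial size and logarithmic depth with weights $0,\pm1$ and a single weight $1/2$. In contrast, every network of depth $L$ and width $W$ that realizes $f$ exactly on the unit cube with integer weights, however large, satisfies $L\log(2W)=\Omega(n/\log n)$. Analogous statements hold for every prime $p$ and every ring of weights not containing $1/p$. For $(\max,+)$-circuits we obtain an exponential gap at unrestricted depth. Finally, we consider cellular automata with $k$ states, the states being available as constants. Division can be removed from all their transition terms at polynomial cost if and only if $k$ is polynomially bounded in the length of the term.
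\end{abstract}
\maketitle

\section{Introduction}

A neural network that has learned the transition function of a cellular automaton (CA) holds a logical description of the CA in its weights. Zhang and B\"olcskei \cite{ZB} showed how to read this description out in many-valued (MV) logic, that is, in {\L}ukasiewicz propositional logic. Two languages occur in their theory. MV terms are built from truncated addition and negation and correspond to networks with integer weights. Divisible MV (DMV) terms may also divide by integers and correspond to networks with rational weights.

The identification procedure of \cite{ZB} requires integer weights and uses division only to write down constants. This restriction is justified by expressive power, as every transition function is interpolated by a network with integer weights and rational biases \cite[Section 4.1]{ZB}. A formula explains the data, however, only if it is of manageable length. We are thus led to ask, ``If a rule has a short description with division, does it have a short description without?''

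In this paper, we show that the answer is negative and determine from which number of states on this happens. For every prime $p$ and infinitely many $n$, we construct a function $f:[0,1]^n\to[0,1]$ that has an MV term and the following properties.
\begin{enumerate}
\item The function $pf$ has an MV term of length $n^{O(1)}$, so that $f$ has a DMV term of this length with one division. Every MV term for $f$ has length $2^{\Omega(n/\log n)}$.
\item A ReLU network of size $n^{O(1)}$ and depth $O(\log n)$, with weights $0,\pm1$ and one weight $1/p$, realizes $f$. If the weights lie in a subring of $\R$ that does not contain $1/p$, then exact realization on $[0,1]^n$ at polynomial width requires depth $\Omega(n/\log^2n)$.
\end{enumerate}
These statements are contained in Theorem~\ref{thm:main}. The lower bounds allow arbitrary real biases and weights of any magnitude and precision. With $p=3$, they cover all networks whose weights are binary or decimal floating-point numbers.

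We then obtain two further results. First, there is a maximization problem whose doubled optimum is computed by a $(\max,+)$-formula of polynomial size, while the optimum itself needs $(\max,+)$-circuits of size $2^{\Omega(n/\log^2 n)}$, at any depth (Theorem~\ref{thm:monotone}). Second, a DMV term of length $s$ for a CA with $k$ states can be replaced by a division-free term with constants of length $(sk)^{O(1)}$, and no bound polynomial in $s$ holds once $k$ is superpolynomial in $s$ (Corollary~\ref{cor:threshold}).

\textit{Notation:} We write $\rho(z)=\max\{0,z\}$, $\sigma(z)=\min\{1,\rho(z)\}$, and $\clip(z;b)=\max\{-b,\min\{b,z\}\}$ for $b\ge0$. Logarithms are to base $2$. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Throughout, $R$ is a subring of $\R$ containing $1$.

\subsection{Cellular automata, terms, and networks}

A CA with $k\ge2$ states and neighborhood size $n$ has the state set $K=\{0,\frac1{k-1},\dots,1\}$ and is governed by a transition function $K^n\to K$. The geometry of the cellular space will play no role.

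\begin{defn}[Terms]
An \emph{$R$-term} is built from variables and constants in $[0,1]$ by the operations $\lnot x=1-x$, $x\oplus y=\min\{1,x+y\}$, and multiplication by scalars in $R\cap[0,1]$. An \emph{MV term with constants} uses no scalars. An \emph{MV term} uses no scalars and only the constant $0$. A \emph{DMV term} uses only the constant $0$ and the scalar operations $\delta_ix=x/i$, $i\in\mathbb N$. The \emph{length} of a term is the number of nodes of its parse tree.
\end{defn}

As usual, $x\odot y=\rho(x+y-1)$, $x\wedge y=\min\{x,y\}$, and $x\vee y=\max\{x,y\}$ abbreviate fixed MV terms. A \emph{McNaughton function} is a continuous function $[0,1]^n\to[0,1]$ that agrees at each point with one of finitely many affine functions with integer coefficients. These are exactly the functions of MV terms \cite{McN}.

A ReLU network of depth $L$ is a map $W_L\circ\rho\circ\cdots\circ\rho\circ W_1$ with affine maps $W_\ell:\R^{N_{\ell-1}}\to\R^{N_\ell}$, where $N_0=n$ and $N_L=1$. Its \emph{weights} are the entries of the linear parts of the $W_\ell$, and its \emph{biases} are the constant parts. The numbers $N_1,\dots,N_{L-1}$ are its \emph{hidden widths}.

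\subsection{Halving by case distinction}

The mechanism behind our results can be seen in three variables.

\begin{exmp}
Let $P\subset\R^3$ be the set on which $x_3=2x_1$ or $x_3=2x_2$. On $P$,
\[
\frac{x_3}2=\min\bigl\{x_1+|x_3-2x_1|,\;x_2+|x_3-2x_2|\bigr\}.
\]
The left-hand side does not need to know which of the two equations holds. The right-hand side has integer weights and works by selecting an integer linear form that is valid at the given point.
\end{exmp}

In our construction, $P$ is a union of exponentially many subspaces. It is easy to find out which integer form is valid, but hard to apply it. Informally, the subspace is revealed by quantities of very different orders of magnitude, and a ReLU can switch a form on or off only where this form is about as small as the quantity triggering the decision. The form therefore has to be corrected scale by scale. An error-correcting code will ensure that each layer gets through only a few scales.

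\subsection{Previous work}

The correspondence between integer, rational, and real weights on the one hand and MV logic and its extensions on the other is developed in \cite{ZB,ZBextract,ZBident}; see also \cite{Gerla,HKT}. The paper \cite{ZBextract} compares the lengths of the terms produced by particular extraction algorithms, whereas our lower bounds concern all terms. Division can be encoded in {\L}ukasiewicz logic by means of auxiliary variables and side conditions \cite{PF}, but this does not yield a term for the function itself.

The closest results concern the depth needed for the maximum of $n$ numbers. Haase, Hertrich, and Loho \cite{HHL} proved that integer weights require $\lceil\log n\rceil$ hidden layers. Averkov, Hojny, and Merkert \cite{AHM} obtained logarithmic lower bounds for weights with finite expansions in a fixed base. Unrestricted weights do better \cite{BBHSY}, and two hidden layers in fact suffice \cite{Two}; see also \cite{Cheng}. The maximum has an integer network of linear size and logarithmic depth, however, and an MV term of polynomial length. We are not aware of an earlier superpolynomial gap in term length for McNaughton functions, or of a gap between integer and rational weights that persists beyond logarithmic depth.

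We share with \cite{HHL,AHM} the idea of reducing modulo a prime. They apply it to volumes of lattice polytopes, and we apply it to gradients along a random sequence of directions. Our bound has the same shape as Telgarsky's bound on the number of oscillations \cite{Tel}, but counting oscillations cannot distinguish $f$ from $pf$. In tropical language, $f$ is the $p$-th root of $pf$. Our result thus contrasts with ordinary arithmetic formulae in characteristic zero, which are closed under taking factors up to polynomial overhead \cite{Fur}.

Several standard tools enter the proofs: lattices built from codes \cite{CS}, lexicographic derivatives \cite{Nes}, the depth reductions of Brent \cite{Brent} and Hyafil \cite{Hya}, and on-line arithmetic \cite{TE}. Shifted copies of a construction are used to avoid its transition regions in, e.g., \cite{LSYZ}.

\subsection{Outline of the paper}

Section~\ref{sec:terms} relates terms to expressions of small depth. In Section~\ref{sec:construction}, we construct the function $f$ and its short descriptions. The lower bounds on the unit cube are proved in Section~\ref{sec:lower}, and Section~\ref{sec:CA} treats CA with finitely many states.

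\section{Terms and expressions}\label{sec:terms}

It is convenient to work with a form of term in which values are not confined to $[0,1]$.

\begin{defn}[Expression]
An \emph{expression over $R$} is a rooted tree. Its inner nodes are binary nodes $+$ and $-$ and unary nodes $\rho$, the latter being called \emph{gates}. Each leaf carries a real constant or a function $\alpha x_j$ with $\alpha\in R$. In a \emph{unit expression}, all $\alpha$ equal $1$. The \emph{depth} is the largest number of edges on a path from the root to a leaf. We identify each node with the function it computes on $\R^n$.
\end{defn}

Absolute values, $\clip$, and binary minima and maxima each add a constant to the depth. A minimum of $N$ expressions adds $O(\log N)$. So does an integer linear combination whose coefficients have $\ell_1$-norm $N\ge2$, and it can be formed within the class of unit expressions. The next lemma follows by induction on the depth.

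\begin{lem}\label{lem:basic}
A unit expression of depth at most $\Delta$ has at most $H=2^\Delta$ leaves and $2H$ nodes. Each node has integer gradients, is $H$-Lipschitz with respect to $\|\cdot\|_\infty$, and has at most $H$ affine pieces on every line.
\end{lem}

Terms can be balanced by Brent's method, which we carry out in Appendix~\ref{app:brent}.

\begin{lem}\label{lem:balance}
Every $R$-term of length $s$ agrees on $[0,1]^n$ with an expression over $R$ of depth $O(\log(2s))$, whose constants have absolute value $O(s)$ and whose coefficients $\alpha$ lie in $[0,1]$. For an MV term with constants, the expression is a unit expression.
\end{lem}

Before turning to lower bounds, we record that the removal of division never costs more than one exponential.

\begin{prop}\label{prop:upper}
A McNaughton function with a DMV term of length $s$ has an MV term of length $2^{O(s^2)}$.
\end{prop}

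\begin{proof}
We may assume $n\le s$. Each $\oplus$ has two affine branches, so the function has at most $2^s$ affine pieces on open sets. These have integer coefficients and gradients of $\ell_1$-norm at most $s$. Their pairwise differences cut the cube into $2^{O(s^2)}$ full-dimensional cells. By \cite[Appendix D]{ZB}, the function is a maximum, indexed by these cells, of minima of pieces. Each piece $y$ may be replaced by $\sigma(y)$, which has an MV term of length $2^{O(s)}$ by repeated application of \cite[Lemma 4.4]{ZB}. We combine these terms by balanced trees of $\wedge$ and $\vee$.
\end{proof}

\section{A McNaughton function with a short DMV term}\label{sec:construction}

Fix a prime power $q=p^r\ge3$ and set
\[
A=\F_q\setminus\{0\},\qquad n=r(q-1),\qquad m=\lfloor (q-1)/2\rfloor .
\]
Note that $q-1\le n\le q^2$ and $q=\Omega(n/\log n)$.

\subsection{Coordinates from a Reed--Solomon code}

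We regard a vector $c\in\R^n$ as a family of blocks $c_a\in\R^r$, $a\in A$. Fix a basis of $\F_q$ over $\F_p$. For a polynomial $\lambda\in\F_q[X]$, let $[\lambda]\in\{0,\dots,p-1\}^n$ be the vector whose block $[\lambda]_a$ lists the coordinates of $\lambda(a)$. Consider the lattice
\[
\Lambda=\{v\in\Z^n: v\equiv[\lambda]\ (\mathrm{mod}\ p)\text{ for some $\lambda$ with }\deg\lambda\le m,\ \lambda(0)=0\}.
\]
After a permutation of the coordinates, the linear code $\Lambda/p\Z^n$ has a generator matrix $(I\;G)$ with entries in $\{0,\dots,p-1\}$. In this order of the coordinates, put
\[
B=\begin{pmatrix}I&G\\0&pI\end{pmatrix},\qquad
C=\begin{pmatrix}pI&-G\\0&I\end{pmatrix}.
\]
The rows of $B$ form a basis of $\Lambda$, and $BC=CB=pI$. For the input $x\in\R^n$ we write $c=Cx$. If $v=B^{\mathsf T}y$ with $y\in\Z^n$, then $v\cdot c=p\,(y\cdot x)$. Hence
\begin{equation}\label{eq:integral}
\frac{v\cdot c}{p}\ \text{ is a linear form in $x$ with integer coefficients, for all } v\in\Lambda .
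\end{equation}
For $S\subset A$ with $|S|\le m$, let $\lambda_S=\prod_{b\in S}(1-X/b)$. Then
\begin{equation}\label{eq:locator}
[\lambda_S]_a=0\ \text{ for } a\in S,\qquad [1]-[\lambda_S]\in\Lambda .
\end{equation}
Thus, if the nonzero blocks of $c$ all belong to $S$, the number $[1]\cdot c/p$ is given by an integer form in $x$. This is the case distinction announced in the introduction.

The blocks of $[\lambda_S]$ can be looked up in a small table. Let $\gamma$ generate the multiplicative group of $\F_q$. For distinct $a,b\in A$, define $\ell_{ab}\in\{0,\dots,q-2\}$ by $\gamma^{\ell_{ab}}=1-a/b$, and set $\ell_{aa}=q^2$. For $0\le j<2q^2$, let $\omega(j)\in\{0,\dots,p-1\}^r$ list the coordinates of $\gamma^j$ if $j<q^2$, and let $\omega(j)=0$ otherwise. Then
\begin{equation}\label{eq:table}
[\lambda_S]_a=\omega\Bigl(\sum_{b\in S}\ell_{ab}\Bigr).
\end{equation}

\subsection{The function and its short descriptions}

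We now extend $[1]\cdot c/p$ from the vectors with at most $m$ nonzero blocks to a function with integer coefficients on all of $\R^n$. Put
\[
\nu_a=\|c_a\|_1,\qquad
\theta=\sum_{a\in A}\rho\Bigl(\sum_{b\in A}\min\{\nu_a,\nu_b\}-m\nu_a\Bigr).
\]

\begin{lem}\label{lem:theta}
If $c$ has at most $m$ nonzero blocks, then $\theta=0$. For every $c$, at most $m$ blocks satisfy $\nu_a>\theta$.
\end{lem}

\begin{proof}
In the first case, each inner sum is at most $m\nu_a$. If $m+1$ blocks had norm larger than $\theta$, then the smallest of them, say $a$, would have inner sum at least $(m+1)\nu_a$. This would give $\theta\ge\nu_a$, a contradiction.
\end{proof}

The numbers $0$ and $\theta$ will represent the two Boolean values. We try $q$ different thresholds for separating large blocks from small ones. For $i=1,\dots,q$, $a\in A$, and $0\le j<2q^2$, define
\begin{align*}
\beta_{ia}&=\rho(\nu_a-3i\theta)-\rho(\nu_a-(3i+1)\theta),\\
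\eta_{iaj}&=\rho\Bigl(\theta-\Bigl|\sum_{b\in A}\ell_{ab}\beta_{ib}-j\theta\Bigr|\Bigr),\\
e_i&=\sum_{a\in A}\ \sum_{j=0}^{2q^2-1}\ \sum_{l=1}^r\omega(j)_l\,\clip(c_{a,l};\,3q\,\eta_{iaj}),\\
\pi_i&=\sum_{a\in A}\rho\bigl(\min\{\nu_a-(3i-1)\theta,\ (3i+2)\theta-\nu_a\}\bigr).
\end{align*}
With $E=3npq$, set
\begin{equation}\label{eq:g}
g=[1]\cdot c-\min_{1\le i\le q}\,(e_i+pE\,\pi_i),\qquad h=\frac gp .
\end{equation}

\begin{lem}\label{lem:g}
The functions $g,h:\R^n\to\R$ have the following properties.
\begin{enumerate}
\item $g$ has a unit expression of depth $\Delta_0=O(\log q)$ whose only constant is $0$.
\item If $c$ has at most $m$ nonzero blocks, then $g=[1]\cdot c$.
\item At each point, $h$ agrees with one of finitely many linear forms in $x$ with integer coefficients.
\end{enumerate}
\end{lem}

\begin{proof}
The definition of $g$ nests a bounded number of operations. All sums and minima in it have $q^{O(1)}$ terms, and all coefficients are integers of absolute value $q^{O(1)}$. This proves (1). In the situation of (2), we have $\theta=0$, and hence $\eta_{iaj}=e_i=\pi_i=0$.

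We turn to (3). Put $S_i=\{a:\nu_a>3i\theta\}$, so that $|S_i|\le m$ by Lemma~\ref{lem:theta}. Call $i$ \emph{clean} if no $\nu_a$ lies in the open interval $(3i\theta,(3i+1)\theta)$. For clean $i$, the number $\beta_{ia}$ equals $\theta$ if $a\in S_i$ and $0$ otherwise. Therefore $\eta_{iaj}$ equals $\theta$ for $j=\sum_{b\in S_i}\ell_{ab}$ and $0$ for all other $j$. For this value of $j$, we have $\omega(j)=[\lambda_{S_i}]_a$ by \eqref{eq:table}. If $a\in S_i$, this vector vanishes. If $a\notin S_i$, then $|c_{a,l}|\le3q\theta$, and clipping has no effect. Consequently,
\begin{equation}\label{eq:clean}
e_i=[\lambda_{S_i}]\cdot c,\qquad\text{for clean } i .
\end{equation}

We claim that the minimum in \eqref{eq:g} is attained at a clean index. If $\theta=0$, all indices are clean, so let $\theta>0$. The hat functions $\eta_{iaj}$ satisfy $\sum_j\eta_{iaj}\le\theta$, whence $|e_i|\le E\theta$ for every $i$. The $q$ open intervals $((3i-1)\theta,(3i+2)\theta)$ are disjoint, and there are only $q-1$ numbers $\nu_a$. Some index therefore has $\pi_i=0$, and the minimum is at most $E\theta$. An index that is not clean has $\pi_i>\theta$, so that $e_i+pE\pi_i>E\theta$. This proves the claim.

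By \eqref{eq:clean}, at each point there are $i$ and $S$, with $|S|\le m$, such that
\[
h=\frac{([1]-[\lambda_S])\cdot c}{p}-E\,\pi_i .
\]
The first summand is an integer form by \eqref{eq:integral} and \eqref{eq:locator}. The second has finitely many linear pieces, all with integer coefficients.
\end{proof}

Let $M=2^{\Delta_0}=q^{O(1)}$. The function we have been aiming at is
\begin{equation}\label{eq:f}
f_q(x)=\rho\Bigl(\min\Bigl\{h(x),\ 1-M\sum_{j=1}^nx_j\Bigr\}\Bigr),\qquad x\in[0,1]^n .
\end{equation}

\begin{prop}\label{prop:short}
The function $f_q$ is a McNaughton function, and $pf_q$ has an MV term of length $q^{O(1)}$. Moreover, $f_q$ is realized by a ReLU network of depth $O(\log q)$ with $q^{O(1)}$ neurons, integer biases, one weight $1/p$, and all other weights in $\{0,\pm1\}$.
\end{prop}

\begin{proof}
The first statement follows from Lemma~\ref{lem:g}(3). To each node $z$ of the expression for $g$ we assign a pair $(z^+,z^-)$ of MV terms. The leaves $x_j$ and $0$ get $(x_j,0)$ and $(0,0)$, the node $\rho(z)$ gets $(z^+,0)$, and the node $z+w$ gets
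\[
\bigl((z^+\oplus w^+)\odot\lnot(z^-\oplus w^-),\ \ (z^-\oplus w^-)\odot\lnot(z^+\oplus w^+)\bigr).
\]
For $z-w$, we exchange $w^+$ and $w^-$. These terms have length $2^{O(\Delta_0)}=q^{O(1)}$.

Suppose that $M\sum_jx_j\le1$. As there are at most $M$ leaves, the children of each binary node satisfy $|z|+|w|\le1$. None of the displayed $\oplus$ then truncates, and $z^\pm$ evaluates to $\rho(\pm z)$ by induction. If $M\sum_jx_j\ge1$, then $f_q=0$. On the entire cube we therefore have
\[
pf_q=g^+\wedge\sigma\Bigl(p\,\lnot\sigma\bigl(M\textstyle\sum_jx_j\bigr)\Bigr).
\]
Both occurrences of $\sigma$ are iterated $\oplus$-sums with $q^{O(1)}$ summands, which gives the required term.

Finally, $pf_q=\rho(\min\{g,\,p-pM\sum_jx_j\})$ has a unit expression of depth $O(\log q)$ with integer constants. Arrange it in layers and represent each node $z$ by the neurons $\rho(z)$ and $\rho(-z)$. This uses only the weights $0,\pm1$. The output is $1/p$ times the first neuron of the root.
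\end{proof}

\subsection{Test vectors}

For $a\in A$ and $u\in\{0,\dots,p-1\}^r$, let $u^{(a)}\in\Z^n$ have $u$ as its block $a$ and zeros elsewhere. We call $\xi=Bu^{(a)}$ a \emph{test vector} and
\[
\chi(\xi)=\frac{[1]\cdot C\xi}{p}=[1]\cdot u^{(a)}
\]
its \emph{label}. The label and the entries of $\xi$ are nonnegative integers, and $\|\xi\|_\infty\le rp^2\le q^2$. A \emph{random test vector} is obtained by choosing $a$ and $u$ uniformly and independently. The lower bounds rest on the following two properties.

\begin{lem}\label{lem:test}
\leavevmode
\begin{enumerate}
\item Let $x=\sum_{t=1}^m\varepsilon_t\xi_t$ with test vectors $\xi_t$ and $\varepsilon_t\ge0$. If $\|x\|_1\le1/(2M)$, then $f_q(x)=\sum_{t=1}^m\varepsilon_t\chi(\xi_t)$.
\item Let $1/p\notin R$ and $y\in(R/pR)^n$, and let $\xi$ be a random test vector. Then $\Pr[y\cdot\xi\ne\chi(\xi)]\ge1/4$. Moreover, either $y\cdot\xi=0$ for all test vectors, or $\Pr[y\cdot\xi\ne0]\ge1/4$. All these equations are understood in $R/pR$.
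\end{enumerate}
\end{lem}

\begin{proof}
(1) As $CBu^{(a)}=pu^{(a)}$, the vector $c$ has at most $m$ nonzero blocks. Lemma~\ref{lem:g}(2) gives $h(x)=\sum_t\varepsilon_t\chi(\xi_t)\ge0$. Since $h(x)\le M\|x\|_1\le1/2$, we have $f_q(x)=h(x)$.

(2) A nonzero polynomial $\lambda$ of degree at most $m$ is nonzero on at least half of $A$. Hence
\begin{equation}\label{eq:distance}
\Pr\bigl[[\lambda]_a\cdot u\not\equiv0\ (\mathrm{mod}\ p)\bigr]\ge\frac12\Bigl(1-\frac1p\Bigr)\ge\frac14 .
\end{equation}
Because $1/p\notin R$, the ring $R/pR$ is an $\F_p$-vector space in which $1\ne0$. Write $y=\sum_l\kappa_ly_l$, where $\kappa_1=1,\kappa_2,\dots$ are finitely many linearly independent elements of $R/pR$ and $y_l\in\F_p^n$. Modulo $p$ we have $B^{\mathsf T}y_l=[\lambda_l]$, with $\deg\lambda_l\le m$ and $\lambda_l(0)=0$. Thus
\[
y\cdot\xi=\sum_l\kappa_l\,([\lambda_l]_a\cdot u).
\]
The coefficient of $\kappa_1$ in $y\cdot\xi-\chi(\xi)$ is $[\lambda_1-1]_a\cdot u$, and $\lambda_1-1\ne0$. So \eqref{eq:distance} gives the first claim. For the second, either all $\lambda_l$ vanish, or \eqref{eq:distance} applies to one of them.
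\end{proof}

\section{Lower bounds in the absence of division}\label{sec:lower}

\subsection{Evaluation along random directions}

In this subsection we assume $1/p\notin R$. Let $\xi_1,\xi_2,\dots$ be independent random test vectors, and let $\mathcal F_t$ be the $\sigma$-algebra generated by the first $t$ of them. We shall evaluate networks at $\varepsilon\xi_1+\varepsilon^2\xi_2+\cdots$, for infinitesimal $\varepsilon>0$.

\begin{defn}[Stream]
A \emph{stream} is a sequence $z=(z(0),z(1),\dots)$ of real random variables such that $z(t)$ is $\mathcal F_t$-measurable and $z(t)\in R$ for $t\ge1$. The variable $x_j$ has the stream $(0,(\xi_1)_j,(\xi_2)_j,\dots)$, and the constant $b\in\R$ has the stream $(b,0,0,\dots)$. Linear combinations with coefficients in $R$ are taken entrywise. The stream $\rho(z)$ has $t$-th entry $z(t)$ if one of $z(0),\dots,z(t)$ is nonzero and the first such entry is positive. Otherwise its $t$-th entry is $0$.
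\end{defn}

This assigns a stream to every neuron of a network with weights in $R$ and to every node of an expression over $R$. We measure a stream by the time it takes to become linear modulo $p$.

\begin{defn}[Cost]
A stream $z$ is \emph{settled} at an almost surely finite stopping time $\zeta\ge0$ if there is an $\mathcal F_\zeta$-measurable vector $y\in(R/pR)^n$ such that
\[
z(t)\equiv y\cdot\xi_t\pmod{pR},\qquad\text{for all } t>\zeta .
\]
We let $\cost(z)$ be the infimum of $\E\,(8/7)^\zeta$ over all such $\zeta$.
\end{defn}

\begin{lem}\label{lem:cost}
\leavevmode
\begin{enumerate}
\item An affine function of the variables with weights in $R$ has cost $1$.
\item For $\alpha_1,\dots,\alpha_N\in R$ and $b\in\R$, we have $\cost(b+\sum_i\alpha_iz_i)\le\sum_i\cost(z_i)$.
\item $\cost(\rho(z))\le2\cost(z)$.
\item If $z(t)=\chi(\xi_t)$ for $t=1,\dots,m$, then $\cost(z)\ge\frac12(8/7)^{m+1}$.
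\end{enumerate}
\end{lem}

\begin{proof}
The stream in (1) is settled at time $0$. If $z_i$ is settled at $\zeta_i$, then the stream in (2) is settled at $\max_i\zeta_i$, and $(8/7)^{\max_i\zeta_i}\le\sum_i(8/7)^{\zeta_i}$.

For the remaining parts we need an estimate on waiting times. Suppose that an $\mathcal F_\zeta$-measurable set of test vectors has probability at least $1/4$, and let $\zeta'$ be the first $t>\zeta$ for which $\xi_t$ lies in this set. Then
\begin{equation}\label{eq:wait}
\E\bigl[(8/7)^{\zeta'-\zeta}\mid\mathcal F_\zeta\bigr]\le\sum_{j\ge1}\Bigl(\frac87\Bigr)^j\,\frac14\Bigl(\frac34\Bigr)^{j-1}=2 .
\end{equation}
Now let $z$ be settled at $\zeta$ with vector $y$.

(3) Consider first the event, in $\mathcal F_\zeta$, that $y$ annihilates all test vectors. There we put $\zeta'=\zeta$. For $t>\zeta$, the $t$-th entry of $\rho(z)$ is $z(t)$ or $0$, so it is congruent to $0$ in either case.

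On the complementary event, let $\zeta'$ be the first $t>\zeta$ with $y\cdot\xi_t\ne0$. Then $z(\zeta')\ne0$, so the sign of the first nonzero entry of $z$ is $\mathcal F_{\zeta'}$-measurable. Depending on this sign, $\rho(z)$ equals $z$ or $0$.

Altogether, $\rho(z)$ is settled at $\zeta'$. The claim follows from Lemma~\ref{lem:test}(2) and \eqref{eq:wait}.

(4) Let $\zeta'$ be the first $t>\zeta$ with $y\cdot\xi_t\ne\chi(\xi_t)$ in $R/pR$. Then $z(\zeta')\ne\chi(\xi_{\zeta'})$, and hence $\zeta'\ge m+1$. By Lemma~\ref{lem:test}(2) and \eqref{eq:wait},
\[
(8/7)^{m+1}\le\E\,(8/7)^{\zeta'}\le2\,\E\,(8/7)^\zeta .\qedhere
\]
\end{proof}

\begin{prop}\label{prop:lower}
Let $1/p\notin R$. Suppose that a ReLU network with weights in $R$ and hidden widths $N_1,\dots,N_{L-1}$, or an expression over $R$ of depth $\Delta$, agrees with $f_q$ on $[0,\varepsilon_0]^n$ for some $\varepsilon_0\in(0,1]$. Then
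\[
\prod_{\ell=1}^{L-1}(2N_\ell)\ge\frac12\Bigl(\frac87\Bigr)^{q/2},\qquad\text{respectively}\qquad 2^\Delta\ge\frac12\Bigl(\frac87\Bigr)^{q/2}.
\]
\end{prop}

\begin{proof}
Fix the test vectors, and put $x(\varepsilon)=\sum_{t=1}^m\varepsilon^t\xi_t$. For all sufficiently small $\varepsilon>0$, a node with stream $z$ takes the value $\sum_{t=0}^mz(t)\varepsilon^t$ at $x(\varepsilon)$. This follows by induction over the nodes, since for small $\varepsilon>0$ a polynomial has the sign of its lowest nonzero coefficient. Comparing coefficients with Lemma~\ref{lem:test}(1), we see that the output stream satisfies the hypothesis of Lemma~\ref{lem:cost}(4). By parts (1)--(3), its cost is at most $\prod_\ell(2N_\ell)$, respectively $2^\Delta$. Finally, $m+1\ge q/2$.
\end{proof}

\subsection{The separation theorem}

We can now state the central result of the paper.

\begin{thm}\label{thm:main}
Let $q=p^r\ge3$ be a prime power and $n=r(q-1)$. The McNaughton function $f_q:[0,1]^n\to[0,1]$ in \eqref{eq:f} has the following properties.
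\begin{enumerate}
\item It has a DMV term $\delta_p\tau$, where $\tau$ is an MV term of length $q^{O(1)}$. It is realized by a ReLU network of depth $O(\log q)$ with $q^{O(1)}$ neurons, one weight $1/p$, and all other weights in $\{0,\pm1\}$.
\item If $1/p\notin R$, then every $R$-term for $f_q$ has length $2^{\Omega(q)}$. In particular, this holds for MV terms, even with arbitrary constants.
\item If $1/p\notin R$, then every ReLU network with weights in $R$ and real biases that realizes $f_q$ on $[0,1]^n$ satisfies
\[
\prod_{\ell=1}^{L-1}(2N_\ell)\ge\frac12\Bigl(\frac87\Bigr)^{q/2}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Part (1) is Proposition~\ref{prop:short}, and part (3) follows from Proposition~\ref{prop:lower}. By Lemma~\ref{lem:balance}, an $R$-term of length $s$ yields an expression over $R$ of depth $O(\log(2s))$. Proposition~\ref{prop:lower} then gives $\log(2s)=\Omega(q)$. As $f_q$ is neither a constant nor a variable, $s\ge2$, and (2) follows.
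\end{proof}

For $p=2$, the function $f_q\oplus f_q$ thus has an MV term of polynomial length, while $f_q$ needs length $2^{\Omega(n/\log n)}$. For $r=1$, the lower bound is $2^{\Omega(n)}$. Together with Proposition~\ref{prop:upper}, the theorem shows that translating DMV terms of length $s$ for McNaughton functions into MV terms requires length $2^{s^{\Theta(1)}}$ in the worst case.

Divisions by different primes cannot substitute for each other either. This settles the relative succinctness of the logics obtained from subrings of $\mathbb Q$.

\begin{cor}
Let $R$ and $R'$ be subrings of $\mathbb Q$. All $R$-terms for McNaughton functions have equivalent $R'$-terms of polynomially bounded length if and only if $R\subset R'$.
\end{cor}

\begin{proof}
If $R\subset R'$, every $R$-term is an $R'$-term. A subring of $\mathbb Q$ is generated by the reciprocals of primes that it contains. So if $R\not\subset R'$, there is a prime $p$ with $1/p\in R\setminus R'$, and Theorem~\ref{thm:main} applies.
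\end{proof}

\subsection{Monotone circuits of arbitrary depth}

Theorem~\ref{thm:main}(3) is a trade-off and says nothing about networks of depth $q$ or more. In the absence of subtraction, the restriction on the depth can be removed. A \emph{$(\max,+)$-circuit} has the inputs $0,x_1,\dots,x_n$ and binary nodes $\max$ and $+$, whose results may be reused freely. Its size is the number of these nodes. Such circuits model pure dynamic programming \cite{Jukna} and are closely related to monotone maxout networks \cite{HL}. We use the following form of Hyafil's depth reduction, proved in Appendix~\ref{app:hyafil}.

\begin{lem}\label{lem:hyafil}
A $(\max,+)$-circuit of size $s$ whose value at $(1,\dots,1)$ is at most $d$, with $d\ge1$, is equivalent to a $(\max,+)$-formula of depth $O(\log(2d)\log(s+n+1))$.
\end{lem}

\begin{thm}\label{thm:monotone}
Let $q=p^r$ be a sufficiently large prime power and $n=r(q-1)$. There is a finite set $Y\subset\Z_{\ge0}^n$ such that $\varphi(x)=\max_{y\in Y}y\cdot x$ has the following properties. The function $p\varphi$ is computed by a $(\max,+)$-formula of size $q^{O(1)}$. Every $(\max,+)$-circuit computing $\varphi$ on $\R_{\ge0}^n$ has size $2^{\Omega(q/\log q)}$.
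\end{thm}

\begin{proof}
As in \cite{ZNL}, write each node of the expression for $g$ as a difference of two $(\max,+)$-formulae, using $\rho(z-w)=\max\{z,w\}-w$. This gives $g=g_1-g_2$, where $g_1$ and $g_2$ have depth at most $\Delta_0$. Put
\[
\varphi=h+g_2=\frac{g_1+(p-1)g_2}{p}.
\]
By the second representation, $p\varphi$ has a formula of size $q^{O(1)}$, and $\varphi$ is convex, positively homogeneous, and nondecreasing on $\R^n$. By the first representation and Lemma~\ref{lem:g}(3), its gradients are integer vectors. We take $Y$ to be the set of these gradients.

Suppose that a circuit of size $s$ computes $\varphi$ on $\R_{\ge0}^n$. Since $\varphi(1,\dots,1)\le M$, Lemma~\ref{lem:hyafil} yields a unit expression of depth $O(\log q\cdot\log(s+q))$ that computes $\rho(\varphi-g_2)=\rho(h)$ there. This function equals $f_q$ near the origin. Proposition~\ref{prop:lower} with $R=\Z$ gives $\log q\cdot\log(s+q)=\Omega(q)$.
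\end{proof}

\section{Cellular automata with finitely many states}\label{sec:CA}

A term describes a CA as soon as it agrees with the transition function on $K^n$, and it is unconstrained elsewhere. The procedure of \cite[Section 4.3]{ZB} returns MV terms with constants in $K$. We now compare the shortest such term with the shortest DMV term.

\subsection{Few states}

When $k$ is small, one can afford to convert the inputs into bits.

\begin{thm}\label{thm:few}
If a transition function $K^n\to K$ with $k$ states has a DMV term of length $s$, then it has an MV term with constants in $K$ of length $(sk)^{O(1)}$.
\end{thm}

\begin{proof}
Take the expression from Lemma~\ref{lem:balance}. It has depth $\Delta=O(\log(2s))$, and on the cube all its nodes have absolute value at most $2^J$, for an integer $J=O(\log(2s))$. For each node $z$ and each integer $j\ge-J$, define an integer $a_j(z)$, depending on the input, as follows. For a leaf, it is $\lfloor2^jz+\frac12\rfloor$. Further,
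\[
a_j(\rho(z))=\rho(a_j(z)),\qquad
a_j(z\pm w)=\Bigl\lfloor\frac{a_{j+2}(z)\pm a_{j+2}(w)+2}{4}\Bigr\rfloor .
\]
By induction, $|a_j(z)-2^jz|\le1$. The digit $a_j(z)-2a_{j-1}(z)$ therefore lies in $\{-3,\dots,3\}$ and is determined by the residues of $a_j(z)$ and $a_{j-1}(z)$ modulo $8$. Let
\[
I_j(z)=\bigl(a_j(z)\bmod8,\ \clip(a_j(z);3)\bigr),
\]
which consists of a constant number of bits.

We claim that these records can be computed locally. The first component of $I_j(\rho(z))$ is determined by $I_j(z)$. The records $I_j(z),I_{j+1}(z),I_{j+2}(z)$ determine $a_{j+2}(z)$ modulo $32$. Together with the same records for $w$, they thus determine the first component of $I_j(z\pm w)$. The second component of $I_{-J}(z)$ follows from the first, because $|a_{-J}(z)|\le2$. For $j>-J$, the second component follows from the first and from $I_{j-1}(z)$. Indeed, if $|a_{j-1}(z)|<3$, then $a_j(z)$ is known exactly. Otherwise $|a_j(z)|\ge3$, and $a_j(z)$ has the sign of $a_{j-1}(z)$.

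Each record of an inner node is hence a function of at most seven records with a smaller value of $3\cdot\mathrm{height}(z)+j$. Put $j_0=\lceil\log(4k)\rceil$. The records of the root with $-J\le j\le j_0$ are then computed from the records of the leaves by Boolean formulae of depth $O(\log(sk))$. They comprise $O(\log(sk))$ bits and determine $a_{j_0}$ of the root, and therefore the value of the transition function. For each $b\in K$, the statement that this value equals $b$ thus has a Boolean formula $\psi_b$ of size $(sk)^{O(1)}$ in the bits of the leaf records.

Each such bit is a $\{0,1\}$-valued function of at most one variable $x\in K$. It is therefore an $\oplus$-sum of indicators of single states $b'\in K$. Such an indicator is the negation of the $(k-1)$-fold $\oplus$-sum of $(x\odot\lnot b')\oplus(b'\odot\lnot x)$. Reading the Boolean connectives as $\oplus,\odot,\lnot$, we obtain the required term $\bigoplus_{b\in K}(b\odot\psi_b)$.
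\end{proof}

\subsection{Many states}

Being a McNaughton function, $f_q$ maps $K^n$ to $K$ for every $k$. It thus defines a CA for each number of states, always with the same DMV term of length $q^{O(1)}$. The grid $K^n$ accommodates only a limited number of scales. We compensate for this by revealing many test vectors per scale.

\begin{thm}\label{thm:many}
Let $q$ be a sufficiently large prime power and $k\ge2$. If an MV term with constants, of length $s$, agrees with $f_q$ on $K^n$, then
\[
\log(sq)=\Omega\Bigl(\min\bigl\{q^{1/4},\ \sqrt{\log k\cdot\log q}\,\bigr\}\Bigr).
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:balance}, there is a unit expression of depth at most $\Delta=O(\log(sq))$ that agrees with $f_q$ on $K^n$. We choose the integer $\Delta$ so that $H=2^\Delta\ge\max\{q,M\}$, and we may assume $\Delta\le q^{1/4}$. Put $D=\lfloor\sqrt q\rfloor$. We shall prove that, for every integer $T\ge1$,
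\begin{equation}\label{eq:claim}
DT\le m\ \text{ and }\ H^{8T+2}\le k-1\quad\Longrightarrow\quad H\ge\Bigl(\frac D{10\Delta}\Bigr)^{T-1}.
\end{equation}

\emph{Nested cubes.} Let $\varepsilon_t=H^{8(T-t)}/(k-1)$, for $t=0,\dots,T$. Starting from $x^0=0$, set
\[
x^t=x^{t-1}+\varepsilon_t\sum_{i=1}^DU_{ti}\,\xi_{ti},\qquad t=1,\dots,T-1,
\]
where the $\xi_{ti}$ are random test vectors, the $U_{ti}$ are uniform in $\{0,\dots,H^4-1\}$, and all are independent. Let $Q_t\subset\R^n$ be the open $\ell_\infty$-ball of radius $\varepsilon_t/(4H)$ around $x^t$. We have $\|x^t-x^{t-1}\|_\infty\le H^{13/2}\varepsilon_t$, while $Q_{t-1}$ has radius $H^7\varepsilon_t/4$. Hence $Q_t\subset Q_{t-1}$. As $\varepsilon_0\le H^{-2}$ and $n\le H^2$, all points of $Q_0$ have $\ell_1$-norm at most $1/(2M)$. In particular, $x^t\in K^n$.

\emph{Active gates.} The \emph{residue} of $y\in\Z^n$ is the function $\xi\mapsto y\cdot\xi\bmod p$ on the set of test vectors. For a node $z$, let $\Res_t(z)$ be the set of residues of the gradients that $z$ has on open subsets of $Q_t$. Every one-sided derivative of $z$ at a point of $Q_t$ in a direction $\xi$ equals $y\cdot\xi$ for one of these gradients $y$.

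Call the gate $\rho(z)$ \emph{active} at time $t$ if $z$ takes both positive and negative values on $Q_t$ and $\Res_t(z)\ne\{0\}$. Let $\alpha_t(z)$ be the number of active gates in the subtree rooted at $z$. At a generic point, each gate either copies the gradient of its input or replaces it by $0$. For an inactive gate, this choice is the same throughout $Q_t$ or does not affect the residue. Therefore
\begin{equation}\label{eq:res}
|\Res_t(z)|\le2^{\alpha_t(z)}.
\end{equation}
An active gate $\rho(z)$ is \emph{minimal} if $\alpha_t(z)=0$. Let $\mu_t$ be the number of minimal active gates at time $t$. Their subtrees are disjoint, so $\mu_0\le H$.

\emph{Two unlikely events.} For a node $z$ and $1\le t<T$, consider the following events.
\begin{itemize}
\item[(a)] $\alpha_{t-1}(z)\le D/10$, and some nonzero element of $\Res_{t-1}(z)$ vanishes on all of $\xi_{t1},\dots,\xi_{tD}$.
\item[(b)] $|z(x^t)|\le\varepsilon_t/4$, and for some $i$ the one-sided derivative of $z$ at $x^t$ in direction $\xi_{ti}$ is nonzero.
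\end{itemize}
By \eqref{eq:res} and Lemma~\ref{lem:test}(2), event (a) has probability at most $2^{D/10}(3/4)^D\le2^{-0.3D}$. For (b), fix $i$ and all random choices except $U_{ti}$. As a function of $U_{ti}$, the number $z(x^t)/\varepsilon_t$ has at most $H$ affine pieces, all with integer slopes. A piece with nonzero slope contains at most one integer at which the absolute value is at most $1/4$. So (b) has probability at most $DH/H^4$.

There are at most $2HT$ pairs $(z,t)$, and $DT\le H$. The total probability is hence at most $2H^22^{-0.3D}+2/H$, which is less than $1$ for large $q$. Fix an outcome in which none of the events occurs.

\emph{Counting minimal gates.} Let $\rho(z)$ be a minimal active gate at time $t\ge1$. By \eqref{eq:res}, the set $\Res_t(z)$ consists of a single residue, which is nonzero and also belongs to $\Res_{t-1}(z)$. As $z$ has a zero in $Q_t$, Lemma~\ref{lem:basic} gives $|z(x^t)|\le\varepsilon_t/4$. Since (b) fails, the residue vanishes on $\xi_{t1},\dots,\xi_{tD}$. Since (a) fails, $\alpha_{t-1}(z)>D/10$.

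Each gate that is active at time $t-1$ lies on the path from a minimal one to the root, and such a path contains at most $\Delta$ gates. The subtree of $z$ therefore contains at least $D/(10\Delta)$ minimal active gates of time $t-1$. It follows that
\begin{equation}\label{eq:growth}
\mu_{t-1}\ge\frac D{10\Delta}\,\mu_t,\qquad t=1,\dots,T-1 .
\end{equation}

\emph{Some gate stays active.} Suppose that $\mu_{T-1}=0$. Then the root has a single residue on $Q_{T-1}$. By Lemma~\ref{lem:test}(2), this residue differs modulo $p$ from $\chi(\xi)$ at some test vector $\xi$. The points $x^{T-1}+u\varepsilon_T\xi$, $u=0,\dots,H$, lie in $K^n\cap Q_{T-1}$ and are nonnegative combinations of at most $m$ test vectors. By Lemma~\ref{lem:basic}, the root is affine between some two consecutive ones. By Lemma~\ref{lem:test}(1), its derivative in direction $\xi$ equals $\chi(\xi)$ there, a contradiction. Thus $\mu_{T-1}\ge1$, and \eqref{eq:claim} follows from \eqref{eq:growth}.

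\emph{Conclusion.} Take $T=\lfloor5\Delta/\log q\rfloor+2$. For large $q$, we have $DT\le m$ and $D/(10\Delta)\ge q^{1/5}$, so the conclusion of \eqref{eq:claim} is false. Hence $k\le H^{8T+2}$. Using $\Delta\ge\log q$, we obtain
\[
\log k\le\Delta\Bigl(\frac{40\Delta}{\log q}+18\Bigr)\le\frac{58\,\Delta^2}{\log q}.\qedhere
\]
\end{proof}

The two theorems locate the threshold at which division starts to matter. Let $\Gamma(s,k)$ be the least number such that every transition function with $k$ states and a DMV term of length at most $s$ has an MV term with constants in $K$ of length at most $\Gamma(s,k)$.

\begin{cor}\label{cor:threshold}
Let $k(s)\ge2$ be a sequence of integers. Then $\Gamma(s,k(s))$ is bounded by a polynomial in $s$ if and only if $k(s)$ is.
\end{cor}

\begin{proof}
Sufficiency is Theorem~\ref{thm:few}. Conversely, suppose that $\log k(s)/\log s\to\infty$ along a subsequence. By Theorem~\ref{thm:main}(1), for large $s$ there is a power of two $q=s^{\Theta(1)}$ such that $f_q$ has a DMV term of length at most $s$. Theorem~\ref{thm:many} shows that $\log\Gamma(s,k(s))/\log s\to\infty$ along the subsequence.
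\end{proof}

\begin{rem}
Two questions remain open. We have not determined the precise growth of $\Gamma(s,k)$ above the threshold. Neither do we know whether irrational scalars can shorten DMV terms for McNaughton functions superpolynomially. Our method does not apply to the latter question, as every prime is invertible in $\mathbb Q$.
\end{rem}

\appendix

\section{Proof of Lemma \ref{lem:balance}}\label{app:brent}

\begin{proof}
Write $\lnot y$ as $1-y$ and $y\oplus z$ as $\min\{1,y+z\}$, and push all signs and scalars to the leaves. The result is a binary tree over $+,\min,\max$ with $O(s)$ leaves. Each leaf carries a constant in $[-1,1]$ or a function $\pm\alpha x_j$ with $\alpha\in R\cap[0,1]$, and $\alpha=1$ if the term has no scalars. Give each variable leaf the mass $1$ and each constant leaf its absolute value as mass. On the cube, the absolute value of a node is at most the total mass below it.

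Consider such a tree with $N\ge6$ leaves, allowing constants of any size. Choose a node $w$ with between $N/3$ and $2N/3$ leaves below it, and let $Z$ be their total mass. Let $F(y)$ be the value of the root when the subtree at $w$ is replaced by $y$. For fixed $x$, the map $F$ is a composition of maps $y\mapsto y+b$, $y\mapsto\min\{y,b\}$, and $y\mapsto\max\{y,b\}$. Hence $F(y)$ is the projection of $y+v$ onto a closed interval, where $v$ is the sum of the side inputs of the $+$ nodes between $w$ and the root. As $|w|\le Z$, it follows that
\[
F(w)=\min\bigl\{F(Z),\ \max\{F(-Z),\ w+v\}\bigr\}.
\]
Each of $F(Z)$, $F(-Z)$, $w$, and $v$ is given by a tree with at most $2N/3+1\le5N/6$ leaves and no larger total mass. Recursion yields a tree of depth $O(\log(2s))$ with constants of absolute value $O(s)$. Finally, we express $\min$, $\max$, and the signs at the leaves through $+$, $-$, and $\rho$.
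\end{proof}

\section{Proof of Lemma \ref{lem:hyafil}}\label{app:hyafil}

\begin{proof}
Delete the nodes on which the output does not depend, and call the value of a node at $(1,\dots,1)$ its degree. Degrees do not decrease along wires, so they are all at most $d$. If $d<2$, the output is a maximum of some of $0,x_1,\dots,x_n$ and has a formula of depth $O(\log(n+1))$.

Let $d\ge2$. Call a node high if its degree exceeds $d/2$, and low otherwise. The inputs are low, and no $+$ node has two high inputs. If the output is low, we replace $d$ by $d/2$. Otherwise, let $w$ range over the high $+$ nodes with two low inputs and the high $\max$ nodes with one low input. Let $\psi_w$ be the sum of the low inputs of $w$. Let $\partial_w$ be the maximum, over all paths from $w$ to the output, of the sum of the side inputs of the $+$ nodes that follow $w$ on the path. These side inputs are low. Distributing $+$ over $\max$ in the high part of the circuit shows that the output equals
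\[
\max_w\,(\partial_w+\psi_w).
\]
The function $\partial_w$ has degree at most $d-\deg w<d/2$. It has a circuit of size at most $s$, obtained by replacing $w$ by $0$ and dropping, at each $\max$ node above $w$, any input that does not depend on $w$. At the expense of depth $\log s+O(1)$, we have thus reduced the problem to circuits of size at most $s$ and degree at most $d/2$. Recursion completes the proof.
\end{proof}

\end{document}
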